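# On Secure Network Coding for Any Number of Sessions over Erasure Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the secret message capacity region of every tree-shaped network of erasure channels with public state feedback, against a passive eavesdropper who taps one unknown link. There may be any number of unicast and multicast sessions, any rate of private randomness at each node, and several links in either direction between neighbors. The region is described by a linear program with three variables per link.

For trees with one link per edge the region has a closed form, and on these trees we also let the eavesdropper tap several links. We derive inner and outer bounds. They meet when the tapped set is known, and when every link that can be tapped touches a leaf or a node with unlimited randomness. Some restriction is unavoidable: with prescribed wiretap sets of at most three links on trees of depth two, the region need not be a polytope and membership in it is undecidable.

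## I. Introduction

Secure sessions that share a network can also share the random packets that protect them. Agarwal, Cardone and Fragouli [1] quantified this benefit by finding the capacity regions of three small erasure networks: the Y-, the Reverse Y (RY)- and the X-network. Each is a tree that carries two unicast sessions, has relays without randomness, and is tapped on one link. We ask how far an exact description can be extended, and give three answers.

1. For one tapped link, a Linear Program (LP) gives the capacity region of **every tree, with any number of sessions** and any randomness rates (Theorem 1). Parallel links, links in both directions, and correlation between the receiver's and the eavesdropper's erasures are allowed. The three theorems of [1] are special cases.
2. On trees with one link per edge, we determine the region for several classes of **colluding eavesdroppers** (Theorem 3). These include any known tapped set, and every family of wiretap sets on a star, hence on the Y- and RY-networks.
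3. With arbitrary families of wiretap sets of size at most three, **no general LP description exists**, even on trees of depth two (Theorem 4).

**Related Work.** Czap, Prabhakaran, Fragouli and Diggavi solved the single erasure link with feedback [2]. They later solved the parallel-link, V- and triangle networks for one session and one tapped link [3]. Papadopoulos, Czap and Fragouli [4] solved the line network with one session and limited randomness when one link or all links are tapped, and gave an outer bound for the other cases. They also gave achievable schemes for general graphs [5]. Later work by the authors of [1] concerns butterfly variants and noiseless single-source networks [6], [7]. We know of no earlier capacity region for several sessions on general erasure trees in this model. Our theorems contain the parallel-link result of [3] and the line network capacities of [4]. The V- and triangle networks fall outside our model.

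Families of wiretap sets go back to Cai and Yeung [8]. For general graphs, Cui, Ho and Kliewer [9] proved NP-hardness, and Chan and Grant [10] embedded the almost entropic cone in a secure capacity problem. Theorem 4 carries out the idea of [10] on a tree, and then invokes results of Matúš [11] and Yashfe [12].

Several tools are borrowed. The two-phase structure and the transmission-by-transmission entropy accounting come from [2], [4], [1]. The mixture of repeated and unrepeated random packets comes from [4]. Lemma 5 adapts the union bound over cuts of [13], and Lemma 6(b) is a standard property of interactive protocols, used for example in [14].

**Paper Organization.** Section II gives the model and the theorems. Section III analyzes the scheme, outlines the converses and evaluates examples. Section IV concludes, and the Appendices complete the proofs.

## II. System Model and Main Results

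**Notation.** We write $[1:k]=\{1,\dots,k\}$. A packet is an element of $\mathbb F_q^L$, with $q$ and $L$ fixed but arbitrary. Entropies and rates are measured in packets.

The network is built on a tree with $N$ nodes. A *hop* is an ordered pair $p=(u,v)$ of neighbors, and $\bar p=(v,u)$. Hop $p$ has a finite, possibly empty, set $\mathcal E_p$ of links from $u$ to $v$. Deleting the edge of $p$ splits the tree into the *$u$-side* and the *$v$-side*.

In each time slot a link $e$ takes a packet $X$. The receiver's output $Y$ and the eavesdropper's output $Z$ each equal $X$ or an erasure. The *state* of a transmission records which of the two received it. States are independent across links and i.i.d. in time. The packet reaches the receiver with probability $a_e>0$, the eavesdropper with probability $b_e$, and at least one of them with probability $c_e$. Put
$$\lambda_e=b_e/c_e .$$
In [1], $a_e=1-\delta_e$, $b_e=1-\delta_{e\mathrm E}$ and $c_e=1-\delta_e\delta_{e\mathrm E}$. After each slot everyone, including the eavesdropper, learns which legitimate receptions succeeded. Let $F$ denote all this feedback.

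Session $k\in[1:K]$ has a source node, one or more destination nodes, and a uniform message $W_k$ of $n_k$ packets. Let $W=(W_1,\dots,W_K)$. Node $v$ has randomness rate $D_v\in[0,\infty]$. The eavesdropper picks one set $A$ from a nonempty family $\mathcal A$ of link sets and sees her outputs $Z_A$ on those links.

**Definition 1.** A scheme of length $n$ gives each node $v$ a finite-valued private variable $\Theta_v$ with $H(\Theta_v)\le nD_v$. Messages, private variables and states are mutually independent. The *initial data* of $v$ are $\Theta_v$ and the messages originating at $v$. Each channel input and each decoded message is a function of the node's initial data, its past receptions and the past feedback.

A vector $R\ge0$ is *securely achievable* if there are schemes with $n\to\infty$, $n_k/n\to R_k$, vanishing error probability, and
$$I(W;Z_A,F)\to0\quad\text{for every }A\in\mathcal A .$$
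These vectors form the capacity region $\mathcal C(\mathcal A)$, which is closed by a diagonal argument.

For $p=(u,v)$, let $M_p$ be the messages with source on the $u$-side and a destination on the $v$-side. Let $m(p)$ be their total rate.

**Theorem 1.** *On any tree, let $\mathcal A$ consist of all single links. Then $R\ge0$ is securely achievable if and only if there are $m_e,x_e,y_e\ge0$ such that, for every hop $p=(u,v)$ and every $e\in\mathcal E_p$,*
$$\sum_{f\in\mathcal E_p}m_f=m(p),\tag{1a}$$
$$m_e+y_e\le a_e,\qquad y_e\le x_e\le \frac{c_e}{a_e}\,y_e,\tag{1b}$$
$$x_e+y(p)-y_e\le r(p),\tag{1c}$$
$$\lambda_e(x_e+m_e)\le x_e+y(p)-y_e+y(\bar p).\tag{1d}$$
*Here $y(p)=\sum_{f\in\mathcal E_p}y_f$, and $r(p)=D_u+\sum_{w}y((w,u))$ with $w$ ranging over the neighbors of $u$ other than $v$. Condition (1a) also applies to hops without links.*

In the scheme, $m_e$ is the message rate on $e$ and $y_e$ is the rate of delivered random packets. The variable $x_e$ is the rate of random packets that reach the receiver or the eavesdropper. Thus (1b) accounts for time, (1c) for randomness and (1d) for secrecy.

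Call the network *simple* if each tree edge carries exactly one link and each destination is reachable from its source by a directed path. We then identify a link $e=(u,v)$ with its hop, so $m_e$ is determined by $R$. Let $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ be the links entering and leaving $v$. Define, recursively along the links,
$$\bar x_e=c_e\Big(1-\frac{m_e}{a_e}\Big),\qquad r_v=D_v+\sum_{e=(u,v)}\min\{r_u,\;a_e-m_e\}.$$

**Corollary 2.** *On a simple network with one tapped link, $R\ge0$ is securely achievable if and only if every link $e=(u,v)$ satisfies*
$$m_e\le a_e,\qquad b_em_e\le(c_e-b_e)\min\{r_u,\bar x_e\}.\tag{2}$$

For a set $A$ of links in a simple network, let $\mathsf P(A)$ be the following system in the variables $x_e,w_e\ge0$:
$$x_e\le\bar x_e\quad\text{for all }e,\tag{3a}$$
$$w_e\le\min\{x_e,a_e-m_e\}\quad\text{for }e\notin A,\tag{3b}$$
$$w_e\le(1-\lambda_e)x_e-\lambda_em_e\quad\text{for }e\in A,\tag{3c}$$
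$$\sum_{e\in \mathrm{Out}(v)}w_e+\sum_{e\in \mathrm{Out}(v)\cap A}\lambda_e(x_e+m_e)\le D_v+\sum_{e\in \mathrm{In}(v)}w_e\quad\text{for all }v.\tag{3d}$$
Here $w$ is a flow of secret randomness, of which each tapped link consumes a part.

Let $\mathcal R_{\rm out}$ be the set of $R\ge0$ for which every $\mathsf P(A)$, $A\in\mathcal A$, is feasible. Let $\mathcal R_{\rm in}$ be the set for which they are feasible with the same $x$, while $w$ may depend on $A$.

**Definition 2.** In a simple network:

- Link $f$ is *downstream* of $e$ if some directed path has $e$ before $f$.
- A link is *final* if it lies in some wiretap set and no link of any wiretap set is downstream of it.
- $G_e$ is the set consisting of the tail of $e$ and all nodes with a directed path to that tail.
- $\mathcal A$ is *separated* if, for each $A\in\mathcal A$ and each non-final $e\in A$, every directed path that starts in $G_e$ and ends with a link of $A$ contains $e$.
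- An *access link* is a link with an endpoint $v$ that is a leaf or has $D_v=\infty$.

**Theorem 3.** *On a simple network, $\mathcal R_{\rm in}\subseteq\mathcal C(\mathcal A)\subseteq\mathcal R_{\rm out}$ for every family $\mathcal A$. The three regions coincide in each of the following cases:*

1. *$\mathcal A$ consists of one set, for instance the set of all links;*
2. *$\mathcal A$ is separated;*
3. *each member of $\mathcal A$ is a single link or consists of access links.*

Let $\overline{\Gamma}{}^*_k$ be the closure of the set of functions $I\mapsto H(U_I)$, $I\subseteq[1:k]$, over all finite-valued $U_1,\dots,U_k$. It is a convex cone [15].

**Theorem 4.** *For every $k$ one can construct a simple network of depth two, directed away from its root, a family $\mathcal A$ of sets of at most three links, and a rational affine map $\phi\mapsto R(\phi)$ with the following property. For every real function $\phi$ on the subsets of $[1:k]$ with $\phi(\emptyset)=0$,*
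$$R(\phi)\in\mathcal C(\mathcal A)\iff\phi\in\overline{\Gamma}{}^*_k\ \text{ and }\ \phi([1:k])\le\tfrac12 .$$
*All the parameters $a_e,b_e,c_e,D_v$ lie in $\{0,\frac12,1\}$. For $k=4$ the capacity region is not a polytope. No algorithm decides, given $k$ and a rational $R$, whether $R\in\mathcal C(\mathcal A)$.*

## III. Secure Capacity Characterization

### A. Achievability

One scheme proves the direct parts of Theorems 1 and 3. For Theorem 1, start from a solution of (1). For Theorem 3, take the common $x$ and put $y_e=\min\{x_e,a_e-m_e\}$, so that (1b) holds. Infinite rates $D_v$ may be replaced by large finite ones. By (1b) there are $\alpha_e,\beta_e\ge0$ with
$$y_e=a_e\alpha_e+\beta_e,\qquad x_e=c_e\alpha_e+\beta_e .$$

Fix $\theta\in(0,1)$. The *level* $\ell(p)\in[1:N-1]$ of $p=(u,v)$ is the number of nodes on the $u$-side. It exceeds the level of every hop $(w,u)$ with $w\ne v$.

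A *random combination* has independent uniform coefficients in $\mathbb F_q$. All coefficients are public and drawn in advance, and undelivered packets count as zero. We first describe one *generation*, which uses $n$ slots of each link. Session $k$ has $\lfloor n\theta^NR_k\rfloor$ packets, and node $v$ has $\lfloor nD_v\rfloor$ uniform private packets.

*1) Key-sharing phase.* Hops are served in order of level. The *pool* of $p=(u,v)$ consists of the private packets of $u$ and the mixtures, defined below, of the hops $(w,u)$ with $w\neq v$. On each $e\in\mathcal E_p$, node $u$ sends

- $\lfloor n\theta^{\ell(p)}\alpha_e\rfloor$ random combinations of the pool, once each;
- $\lfloor n\theta^{\ell(p)}\beta_e\rfloor$ further random combinations, each repeated until it is delivered.

Node $v$ then forms $n|\mathcal E_p|$ random combinations of the packets delivered on $p$. These are the *mixtures* of $p$.

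*2) Message-transmission phase.* Hops are again served in order of level. The packets of $M_p$ are divided among the links of $p$, with at most $\lceil n\theta^Nm_e\rceil$ on link $e$. To each packet we add its own *pad*, a random combination of the first-phase packets delivered on $p$ and $\bar p$. Both ends know these packets. The sum is repeated until it is delivered, and the receiver subtracts the pad.

*3) Timing.* On link $e$ the two phases get windows of $\lfloor ny_e/a_e\rfloor$ and $\lfloor nm_e/a_e\rfloor$ slots, which fit in a block of $n$ slots. Unused slots carry zero. The expected time needed is at most $\theta$ times the window plus $O(1)$, so a window overflows with probability $e^{-\Omega(n)}$. Without overflow, decoding is correct.

We run $n$ independent generations. On hop $p$, generation $j$ uses the first window of block $j+\ell(p)$ and the second window of block $j+N+\ell(p)$. This schedule is causal and takes at most $n+2N$ blocks. The rates therefore tend to $\theta^NR$.

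*4) Secrecy.* We use the following lemma, proved in Appendix A.

**Lemma 5.** *Consider finitely many ordered vertices. Each holds its own packets and those passed to it. Each output of a vertex is a random combination of what it holds, and is passed to at most one later vertex. A fixed set of outputs is marked.*

*For a vertex set $U$, let $\mu(U)$ count the marked outputs of $U$. Let $\sigma(U)$ count the own packets of $U$ and the unmarked outputs passed into $U$ from outside. Then the marked outputs, as linear forms in the own packets, are dependent with probability at most*
$$\sum_{U:\ \mu(U)>0}q^{\mu(U)-\sigma(U)}.$$

Fix $A$ and one generation, and ignore the window limits for now. Take one vertex for each node and one for each tree edge. For Theorem 3, orient every edge along its link. For Theorem 1, with tapped link $e\in\mathcal E_p$, orient all other edges towards the edge of $p$, and let both $p$ and $\bar p$ feed the vertex of that edge.

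A node vertex holds the pool of its outgoing hops and outputs their first-phase packets. In a simple network these hops all have the same pool. An edge vertex holds the delivered packets. It passes the mixtures to the next node, if there is one, and it outputs the pads if it is tapped. Mark the first-phase packets that the eavesdropper hears, and the pads of the message packets that she hears. Given the states, this is the setting of Lemma 5.

A repeated packet is overheard exactly when the eavesdropper gets it in the first slot in which anyone does. This has probability $\lambda_e$. At $\theta=1$, a tapped link therefore has the following expected rates:

- $\lambda_ex_e$ of marked first-phase packets;
- $(1-\lambda_e)x_e$ of delivered unmarked first-phase packets;
- $\lambda_em_e$ of marked pads.

Call the expected rate of marked outputs of a vertex its *demand*. Call the expected rate of unmarked outputs passed from one vertex to another the *capacity* of that arc. At $\theta=1$ there is a flow within the capacities such that every vertex satisfies
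$$\text{demand}+\text{outflow}\le\text{rate of own packets}+\text{inflow}.\tag{4}$$

For Theorem 1, send $(1-\lambda_e)x_e+y(p)-y_e$ along $p$, and send $y(p')$ along every other oriented hop $p'$, including $\bar p$. Then (4) follows from (1c) at the nodes and from (1d) at the tapped edge. At the other edges it is an equality.

For Theorem 3, send $w_e$ out of the vertex of $e$. Into that vertex send $w_e+\lambda_em_e$ if $e\in A$, and $w_e$ otherwise. The capacities are respected by (3b) and (3c), and (4) at the nodes is (3d).

For $\theta<1$, multiply the flow of each hop $p$ by $\theta^{\ell(p)}$. The capacities are still respected. Levels are positive, increase across each node, and are smaller than $N$. Hence (4) holds even after the new demand is divided by $\theta$. Summing over a vertex set $U$ gives
$$\theta^{-1}\,\mathbb E\mu(U)\le\mathbb E\sigma(U)+O(1).$$
If $U$ has zero demand, then $\mu(U)=0$ almost surely. Otherwise, Hoeffding's inequality gives $\sigma(U)-\mu(U)\ge\gamma n$ for some fixed $\gamma>0$, except with probability $e^{-\Omega(n)}$. It applies because both counts are sums of $O(n)$ independent bounded terms.

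Call an outcome *bad* if some window overflows, or if the marked outputs are dependent for some generation and some $A$. By Lemma 5 this has probability $e^{-\Omega(n)}$. Fix coefficients for which the same bound holds. Badness then depends only on the collection $S$ of all states.

For a state that is not bad, the marked outputs are jointly uniform and independent of $W$. Adding message packets to some of them does not change their distribution. So the eavesdropper's view is independent of $W$, and
$$I(W;Z_A,F)\le I(W;Z_A\mid S)\le\Pr\{\text{bad}\}\,H(W)=e^{-\Omega(n)}.$$
Letting $\theta\to1$ completes both direct parts. ∎

### B. Converse

**Step 1.** Fix a sequence of schemes achieving $R$, and write $h(\cdot)=H(\cdot\mid S)$. Order the transmissions $\tau$ by slot, and in a fixed way within each slot. A superscript $<$ keeps only the entries preceding the current $\tau$. For a hop $p$, let $T$ be the sequence of legitimate outputs on all links of $p$ and $\bar p$. Appendix A proves the following facts.

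**Lemma 6.**

*(a) Let $\tau$ be on link $e$, and let $C$ be a function of the initial data and of the states preceding $\tau$. Then $h(Y_\tau|C)$, $h(Z_\tau|C)$ and $h(Y_\tau,Z_\tau|C)$ equal $h(X_\tau|C)$ times $a_e$, $b_e$ and $c_e$, respectively.*

*(b) Every input sent on one side of $p$, up to and including $\tau$, is a function of $S$, $T^<$ and that side's initial data. The initial data of the two sides are independent given $(S,T^<)$, and also given $(S,T)$. This remains true if any of the messages are given as well.*

*(c) $h(M_p|T)=o(n)$, and $I(W;Z_A|S)=o(1)$ for $A\in\mathcal A$.*

**Step 2.** For Theorem 1, let $W'$ be the messages outside $M_p$. For $e\in\mathcal E_p$, define
$$ny_e=\sum_{\tau\text{ on }e}h(Y_\tau|T^<,W),\qquad nm_e=\sum_{\tau\text{ on }e}I(M_p;Y_\tau|T^<,W',S).\tag{5}$$
These quantities do not depend on which link is tapped. Appendix B constructs $x_e$ from them and verifies (1).

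**Step 3.** For Theorem 3, we follow the entropy of everything that a connected set of nodes knows, given the eavesdropper's view. This yields one inequality per cut. A flow theorem then supplies the variables $w_e$ (Appendix C).

All normalized entropies used as variables are bounded. We pass to a subsequence along which they converge, and use the same letters for the limits.

### C. Evaluations

Take independent erasures with all probabilities in $(0,1)$, and put $\kappa_e=b_e/(c_e-b_e)$. The condition $\kappa_em_e\le\bar x_e$ then reads $m_e\le C_e$, where
$$C_e=(1-\delta_e)\,\delta_{e\mathrm E}\,\frac{1-\delta_e\delta_{e\mathrm E}}{1-\delta_e\delta_{e\mathrm E}^2}$$
is the single-link capacity of [2].

*The X-network.* With the links numbered as in [1], Corollary 2 eliminates all auxiliary variables. The region is given by $m_e\le C_e$ on the five links, together with
$$\kappa_3(R_1+R_2)\le a_1+a_2-R_1-R_2,$$
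$$\kappa_{j+3}R_j\le\min\{a_1+a_2,\,a_3\}-R_1-R_2,\qquad j=1,2.$$

*Stars.* Let a center $v$ be fed by leaves with unlimited randomness, and let it have any number of outgoing links to further leaves. For every family $\mathcal A$ that covers all links, Theorem 3 gives the region $m_e\le C_e$ for all $e$, together with
$$\sum_{e\in \mathrm{Out}(v)\cap A}\kappa_em_e\le D_v+\sum_{e\in \mathrm{In}(v)\setminus A}(a_e-m_e)+\sum_{e\in \mathrm{In}(v)\cap A}\big((1-\lambda_e)\bar x_e-\lambda_em_e\big)$$
for all $A\in\mathcal A$.

For example, take the Y-network with all erasure probabilities $1/2$. The region is $R_1+R_2\le3/14$ against any one link, and it is unchanged against any two links. Against all three it becomes $R_1+R_2\le3/19$.

## IV. Conclusions

With one tapped link, an LP describes the secure capacity region of every erasure tree with public feedback. Messages can be routed, while random packets are mixed across sessions. On simple networks the same scheme is optimal against the colluding eavesdroppers in the three cases of Theorem 3.

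For other families we have proved only inner and outer bounds. This includes the X-network when any two links may be tapped. Theorem 4 rules out a general LP for wiretap sets of size three, and the case of size two remains open.

## Appendix A. Proofs of Lemmas 5 and 6

**Lemma 5.** Modify the system so that a vertex treats every marked input as zero. Each marked output then changes by a linear combination of earlier marked outputs. This change is unitriangular, so it preserves linear independence.

Fix a nonzero vector of weights on the marked outputs, and expand the weighted sum from the last vertex to the first. At each vertex, the weighted sum of the coefficient vectors of its outputs gives the weights of its own packets and of its unmarked inputs. Unmarked outputs passed to nobody have weight zero.

Call a vertex *active* if one of its outputs has nonzero weight. Activity is determined by the coefficients of later vertices. Given those coefficients, the weights produced at an active vertex are independent and uniform.

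Suppose the weighted sum is the zero form and the active set is $U$. Then all own packets of $U$ have weight zero. So do all unmarked outputs passed into $U$ from outside, because their producers are inactive. Revealing the coefficients in reverse order bounds the probability of this event by $q^{-\sigma(U)}$.

The initial weight vector must be supported on the marked outputs of $U$, which leaves $q^{\mu(U)}-1$ choices. A union bound finishes the proof. ∎

**Lemma 6.** (a) The states from $\tau$ onwards are independent of $(X_\tau,C,S^<)$. Given the state of $\tau$, the output in question either equals $X_\tau$, up to relabeling, or is constant. Averaging over this state gives the three factors.

(b) The first claim follows by induction on $\tau$, since $S$ determines the feedback and the two sides exchange packets only through $T$.

Now fix $S$. Each entry of $T$ is a function of the earlier entries and of one side's initial data. The pairs of initial data consistent with a given prefix of $T$ therefore form a product set. Fixing some messages also restricts each side separately. Conditioning a product distribution on a product set preserves independence.

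(c) Let $\Xi$ be the initial data of the $v$-side. By (b), $h(M_p|T)=h(M_p|T,\Xi)$. The variables $(S,T,\Xi)$ determine all decoder outputs on the $v$-side, so Fano's inequality gives $o(n)$.

The pair $(Z_A,F)$ determines all of $S$ except the eavesdropper's erasures outside $A$. Given $F$, those erasures are independent of $(W,Z_A)$. Hence $I(W;Z_A|S)=I(W;Z_A,S)=I(W;Z_A,F)$. ∎

## Appendix B. Proof of the Converse of Theorem 1, and of Corollary 2

Fix $p=(u,v)$ and write $g(\cdot)=h(\cdot\,|W')$. By Lemma 6(b),
$$g(Y_\tau|T^<)=h(Y_\tau|T^<,W)\quad\text{for }\tau\text{ on }\bar p.\tag{6}$$

**Rate and time constraints.** By (5), (6) and the chain rule,
$$n\sum_{e\in\mathcal E_p}m_e=I(M_p;T|W',S).$$
Lemma 6(c) now gives (1a). Also, $n(m_e+y_e)=\sum_{\tau\text{ on }e}g(Y_\tau|T^<)\le na_e$.

**Randomness at $u$.** Let $O$ consist of the initial data of $u$ and everything it receives. Together with $S$, each prefix of $O$ determines the corresponding prefix of the transcript of every edge at $u$. Expand by the chain rule, and in each term keep only the transcript of the relevant edge in the conditioning. This gives
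$$h(O|W)\le n\big(r(p)+y(\bar p)\big),\qquad h(O|W,\Xi)\le n\,r(p),\tag{7}$$
where $\Xi$ is again the initial data of the $v$-side. In the second bound, the terms on $\bar p$ vanish by Lemma 6(b).

The same lemma gives $ny(p)=h(T|W,\Xi)$. Since $(O,S)$ determines $T$,
$$y(p)\le r(p).\tag{8}$$

**Leakage on a link.** Let $e\in\mathcal E_p$ be tapped, and let $Z=Z_{\{e\}}$. Define
$$n\xi=c_e\sum_{\tau\text{ on }e}h(X_\tau|T^<,Z^<,W),\qquad n(\xi+\nu)=c_e\sum_{\tau\text{ on }e}g(X_\tau|T^<,Z^<),$$
$$n\zeta=h(Z|W),\qquad \Pi=y(p)-y_e+y(\bar p).$$
Lemma 6(a) gives $\xi\le(c_e/a_e)y_e$. Secrecy gives $g(Z)=n\zeta+o(1)$.

We first bound $\zeta$ from below. We have $g(Z)=b_e\sum_{\tau\text{ on }e}g(X_\tau|Z^<)$. Adding $T^<$ to the conditioning gives $g(Z)\ge n\lambda_e(\xi+\nu)$. Adding only the past outputs $Y_e^<$ of link $e$ gives
$$g(Z)\ge\lambda_e\,g(Y_e,Z)\ge\lambda_e\,g(Y_e)\ge n\lambda_e(y_e+m_e).$$
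Hence, in the limit,
$$\zeta\ge\lambda_e\max\{\xi+\nu,\;y_e+m_e\}.\tag{9}$$

We next bound $\zeta$ from above. Expand $(T,Z)$ by the chain rule, and drop $Z^<$ from the terms that are not on $e$. With (6) and (1a), this yields
$$h(T,Z|W)\le n(\xi+\Pi),\qquad g(T,Z)\le n\big(\xi+\nu+\Pi+m(p)-m_e\big)+o(n).$$
The first left-hand side is at least $n\zeta$. By Lemma 6(c), the second is at least $g(M_p,Z)-o(n)=n(m(p)+\zeta)-o(n)$.

Put $x'=\xi+\min\{0,\nu-m_e\}$. The last two bounds, and (7) together with the fact that $(O,S)$ determines $Z$, give
$$\zeta\le x'+\Pi,\qquad\zeta\le r(p)+y(\bar p).\tag{10}$$

**Choice of $x_e$.** Set
$$x_e=\min\big\{\max\{x',y_e\},\ r(p)-y(p)+y_e\big\}.$$
Then (1c) holds. By (8) and $x'\le\xi$, we have $y_e\le x_e\le(c_e/a_e)y_e$, which completes (1b).

Since $x'+m_e\le\xi+\nu$, inequality (9) gives $\lambda_e(x_e+m_e)\le\zeta$. Whichever term attains the minimum, (10) gives $\zeta\le x_e+\Pi$. Together these are (1d). ∎

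**Corollary 2.** In a simple network, (1c) and (1d) read $x_e\le r(p)$ and $b_em_e\le(c_e-b_e)x_e$. With (1b) they give $x_e\le\bar x_e$ and $y_e\le\min\{r(p),a_e-m_e\}$. Induction along the links then gives $r(p)\le r_u$, so (2) is necessary.

Conversely, if (2) holds, then $x_e=\min\{r_u,\bar x_e\}$ and $y_e=\min\{r_u,a_e-m_e\}$ solve (1). ∎

## Appendix C. Proof of the Converse of Theorem 3

Fix $A\in\mathcal A$ and write $Z=Z_A$. The transcript of link $e$ is now its output sequence $Y_e$. For $e\in A$, define
$$nt_e=c_e\sum_{\tau\text{ on }e}h(X_\tau|Y_e^<,Z^<).$$
Put $\omega_e=(1-\lambda_e)t_e$ for $e\in A$, and $\omega_e=a_e$ otherwise.

**Time constraint.** By Lemma 6(a),
$$nt_e=\sum_{\tau\text{ on }e}I(M_e;Y_\tau,Z_\tau|Y_e^<,Z^<,S)+c_e\sum_{\tau\text{ on }e}h(X_\tau|Y_e^<,Z^<,M_e).$$
The first sum is part of the chain rule expansion of $I(M_e;Y_e,Z|S)$, so it is at most $H(M_e)$. Dropping $Z^<$ bounds the second by $(c_e/a_e)\,h(Y_e|M_e)$. Lemma 6(c) gives $h(Y_e|M_e)\le n(a_e-m_e)+o(n)$. Hence
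$$t_e\le m_e+\bar x_e.\tag{11}$$

**Secret entropy.** Let $C$ consist of some initial data and the legitimate outputs on a link set $\mathcal I$. We follow
$$\Psi=h(C^<|Z^<)=h(C^<,Z^<)-h(Z^<)$$
through the transmissions. By Lemma 6(a), a transmission on $e$ changes $\Psi$ as follows.

- If $e\in\mathcal I\cap A$, the change is $c_eh(X_\tau|C^<,Z^<)-b_eh(X_\tau|Z^<)$. This is at most $(c_e-b_e)h(X_\tau|Y_e^<,Z^<)$.
- If $e\in\mathcal I\setminus A$, the change is at most $a_e$.
- If $e\in A\setminus\mathcal I$, the change is $b_eh(X_\tau|C^<,Z^<)-b_eh(X_\tau|Z^<)\le0$. When $(C^<,S)$ determines $X_\tau$, it is at most $-b_eh(X_\tau|Y_e^<,Z^<)$.
- Otherwise the change is zero.

First take $C=Y_e$. Then $\Psi$ starts at zero and, by Lemma 6(c), ends at a value of at least $nm_e-o(n)$. So $\omega_e\ge m_e$ for every $e$.

**Cut constraint.** Let $U$ be a connected set of nodes and $\mathcal I$ the set of links entering it. Let $C$ include all initial data of $U$, and let $W_U$ be the messages originating in $U$. Then $(C^<,S)$ determines every input sent from $U$. Initially, $\Psi\le H(W_U)+n\sum_{v\in U}D_v$.

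Because the network is a tree, the tail sides of the links in $\mathcal I$ are disjoint from each other and from $U$. So $W_U$ and the $M_e$, $e\in\mathcal I$, are disjoint sets of messages. By Lemma 6(c), the final value of $\Psi$ is at least $H(W_U)+n\sum_{e\in\mathcal I}m_e-o(n)$. Adding up the changes gives
$$\sum_{v\in U}\ \sum_{e\in \mathrm{Out}(v)\cap A}\lambda_et_e\le\sum_{v\in U}D_v+\sum_{e\in\mathcal I}(\omega_e-m_e).\tag{12}$$
Summing over connected components extends (12) to every node set $U$.

**The flow.** Gale's theorem [16] concerns a directed graph with nonnegative arc capacities and real node demands. It states that a flow whose net inflow at every node is at least the demand exists if and only if the total demand of each node set is at most the capacity entering it.

Apply it with capacities $\omega_e-m_e$ and demands $\sum_{e\in \mathrm{Out}(v)\cap A}\lambda_et_e-D_v$, replacing infinite $D_v$ by a large number. By (12), such a flow $w$ exists.

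Put $x_e=t_e-m_e$ on $A$ and $x_e=a_e-m_e$ elsewhere. These values are nonnegative because $\omega_e\ge m_e$. Condition (3a) follows from (11) and $c_e\ge a_e$. The capacity bounds are (3b) and (3c), and the demand bounds are (3d). Thus $\mathsf P(A)$ is feasible. ∎

## Appendix D. Proof of the Equality Cases of Theorem 3

Case 1 holds by definition.

**Case 2.** Let $R\in\mathcal R_{\rm out}$. Every solution of $\mathsf P(A)$ has $w_e\le a_e-m_e$. For $e\in A$ this follows from $w_e\le(1-\lambda_e)\bar x_e$ and $c_e-b_e\le a_e$. By induction along the links, the right side of (3d) at $v$ is at most $r_v$, and
$$w_e\le\min\{r_u,a_e-m_e\}\quad\text{for }e=(u,v).\tag{13}$$

For a final link, let $x_e^*$ be the least $x\ge0$ with $(1-\lambda_e)x\ge\lambda_em_e$. It exists and is at most $\bar x_e$, because $e$ lies in a wiretap set whose system is feasible. For every other link $e=(u,v)$, let $x_e^*=\min\{r_u,\bar x_e\}$. We turn any solution of $\mathsf P(A)$ into one that uses $x^*$.

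First, set $w_f=0$ on each link $f$ with no link of $A$ downstream. This preserves (3d), since its left side at the head of such a link becomes zero. Then lower $x_e$ to $x_e^*$ on the final links of $A$.

Next, consider a non-final $e=(u,v)\in A$. Separation has three consequences:

- No other link of $A$ has its tail in $G_e$.
- Every link other than $e$ that leaves $G_e$ now carries zero flow.
- The sets $G_e$ for different non-final links of $A$ are disjoint, since otherwise two links would be downstream of each other.

Raise the flow on every link inside $G_e$ to its bound in (13). Each node of $G_e$ other than $u$ has exactly one outgoing link inside $G_e$, so (3d) holds at those nodes. Its right side at $u$ becomes $r_u$.

Now put $x_e=x_e^*$ and $w_e=(1-\lambda_e)x_e^*-\lambda_em_e$. The left side of (3d) at $u$ becomes $x_e^*\le r_u$.

We must check that $w_e$ has not decreased. This is clear if $x_e^*=\bar x_e$. Otherwise $x_e^*=r_u$, and the old values satisfied
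$$w_e\le(1-\lambda_e)x_e-\lambda_em_e,\qquad w_e+\lambda_e(x_e+m_e)\le r_u .$$
Adding these with weights $\lambda_e$ and $1-\lambda_e$ gives $w_e\le(1-\lambda_e)r_u-\lambda_em_e$, as required.

Finally, use $x^*$ on the links outside $A$. Condition (3b) holds because final links carry zero flow and all other links satisfy (13). Hence $R\in\mathcal R_{\rm in}$.

**Case 3.** Split each node with $D_v=\infty$ into one leaf per incident link, each with unlimited randomness, and keep the loads $m_e$. The systems $\mathsf P(A)$ do not change. The argument of Case 2 uses only these systems and applies equally to a forest.

Every access link now has a leaf as an endpoint. If its head is a leaf and it lies in a wiretap set, it is final. If its tail is a leaf, every path starting in $G_e$ begins with $e$. A set with one link satisfies the separation condition trivially. So the family is separated in the forest, and Case 2 applies. ∎

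## Appendix E. Proof of Theorem 4

**Construction.** The root has randomness rate $1/2$, and all other nodes have none. Every link has $a_e=c_e=1$, so the feedback is constant.

For each $I\subseteq[1:k]$, a link $e_I$ with $b=1$ joins the root to a relay $v_I$. Call its output sequence $Y_I$. For each ordered pair $I,J\subseteq[1:k]$, add the two links below. Each has $b=1/2$, ends at a new leaf, and carries its own session from its tail to that leaf.

| Link | Tail | Session rate in $R(\phi)$ | Wiretap set |
|---|---|---|---|
| $f_{I,J}$ | $v_J$ | $\phi(I\cup J)-\phi(I)$ | $\{e_I,f_{I,J}\}$ |
| $f'_{I,J}$ | root | $\frac12-\phi(I\cup J)$ | $\{e_I,e_J,f'_{I,J}\}$ |

**Necessity.** Suppose $R(\phi)$ is achievable. Nonnegativity of the rates gives $\phi([1:k])\le1/2$.

Consider a link $f$ from the table, with message $W_f$, rate $R_f$ and input sequence $X$. Let $Q$ be the outputs on the other links of its wiretap set. The set $B$ of slots overheard on $f$ is a uniform subset of $[1:n]$, independent of $(W,X,Q)$. Up to $o(n)$ terms,
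$$nR_f\le H(W_f|Q,B,X_B)\le H(X_{B^c}|Q,B)=H(X_B|Q,B)\le H(X_B|Q,B,W)\le H(X|Q,W).$$
The first and fourth steps use secrecy, the second uses Fano's inequality, and the equality uses the symmetry between $B$ and $B^c$.

Let $\hat H(\cdot)=\lim\frac1nH(\cdot\,|W)$ along a subsequence. On $f_{I,J}$, the input is a function of $(Y_J,W)$. On $f'_{I,J}$, both $X$ and $Q$ are functions of $W$ and the root's randomness, so $H(X,Q|W)\le n/2$. The two rows of the table therefore give
$$\hat H(Y_J|Y_I)\ge\phi(I\cup J)-\phi(I),\qquad\hat H(Y_I,Y_J)\le\phi(I\cup J).$$
Taking $I=\emptyset$ in the first and $I=J$ in the second gives $\hat H(Y_J)=\phi(J)$. It follows that $\hat H(Y_I,Y_J)=\phi(I\cup J)$ for all $I,J$.

Consequently $\hat H(Y_I|Y_J)=0$ for $I\subseteq J$, and $\hat H(Y_{I\cup J}|Y_I,Y_J)=0$. By induction on $|I|$,
$$\phi(I)=\hat H\big((Y_{\{i\}})_{i\in I}\big).$$
A conditional entropy function is a convex combination of entropy functions. Since $\overline{\Gamma}{}^*_k$ is a closed convex cone, it contains $\phi$.

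**Sufficiency.** We use privacy amplification in the following form [17], [18]. For i.i.d. copies of a finite-valued pair $(P,Q)$ and $0<\rho<H(P|Q)$, there is a function of $P^n$ consisting of $\lfloor n\rho\rfloor$ packets that is nearly uniform and independent of $Q^n$. Precisely, its joint law with $Q^n$ is within total variation $e^{-\Omega(n)}$ of the uniform law times the law of $Q^n$.

Let $\phi\in\overline{\Gamma}{}^*_k$ with $\phi([1:k])\le1/2$, and fix $\eta>0$. By approximating a slightly smaller multiple of $\phi$, choose $U_1,\dots,U_k$ with $|H(U_I)-\phi(I)|<\eta$ for all $I$ and $H(U_{[1:k]})\le1/2$. Add an independent $U_0$ that brings the total entropy to $1/2$.

The root draws $n$ copies of $(U_0,\dots,U_k)$. It sends $U_I^n$ on $e_I$ with a fixed-length source code. The error probability is $e^{-\Omega(n)}$ because $H(U_I)<1$.

Sessions with $R_f\le3\eta$ stay silent. For every other session, the tail of $f$ extracts packets at rate $R_f-3\eta$:

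- For $f_{I,J}$, it extracts them from $U_J^n$, against $U_I^n$.
- For $f'_{I,J}$, it extracts them from all the root's variables, against $U_{I\cup J}^n$.

In both cases the conditional entropy exceeds $R_f-2\eta$, so the extraction is possible. The tail uses these packets as its private randomness in one generation of the scheme of Section III-A on the single link $f$, with both windows in one block. On this link, (2) reads $m\le\min\{r,1-m\}$, where $r$ is the randomness rate. Since $R_f\le1/2$, every rate below $R_f-3\eta$ is supported.

Each wiretap set contains only one link that carries a message. With ideal private packets its leakage would be $e^{-\Omega(n)}$. The true joint law differs from the ideal one by $e^{-\Omega(n)}$ in total variation, on alphabets of size $e^{O(n)}$. By continuity of entropy, the true leakage is also $e^{-\Omega(n)}$.

Pipeline $n$ independent generations over $n+1$ blocks, so that the leakages and error bounds add. Letting $\eta\to0$ shows that $R(\phi)$ is achievable.

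**Consequences.** Matúš [11] proved that $\overline{\Gamma}{}^*_4$ is not polyhedral. If the capacity region for $k=4$ were a polytope, its preimage $\overline{\Gamma}{}^*_4\cap\{\phi([1:4])\le1/2\}$ would be one too. This preimage generates the cone, which would then be polyhedral.

Yashfe [12, Theorem 1] proved that no algorithm decides, given $k$ and an integer vector, whether that vector lies in $\overline{\Gamma}{}^*_k$. Given such a vector, reject it if its value at $\emptyset$ is nonzero. Otherwise scale it by a positive rational so that $\phi([1:k])\le1/2$. It then lies in the cone exactly when $R(\phi)$ is securely achievable. ∎
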